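# On Least Favourable Alternatives in Testing a High Degree of a Multivariate Polynomial Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**—We prove that, once $d$ exceeds an absolute constant, the Chebyshev polynomial $T_d(x_1)$ has the largest $\ell_r$-norm of coefficients among all real polynomials of degree $d$ bounded by one on the cube $[-1,1]^n$. This holds for every $n$, every $r\ge 2d/(d+1)$, and the coefficients of any number $k$ of highest degrees. No smaller $r$ works in all dimensions. The result gives the least favourable alternative and the minimax non-centrality parameter for testing these degrees, which Malyutov found for $r=2$, $k\le2$. It also gives the exact constant in the real (non-homogeneous) Bohnenblust–Hille inequality for all large $d$. No fixed design attains the minimax value if $r<2$ and $n$ is large, or if $r=2$, $k\ge3$, $n\ge2$ and $d$ is large and even.

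**KEYWORDS:** multivariate polynomial models, discrimination, minimax, mixtures of product designs, Chebyshev polynomials, Bohnenblust–Hille inequality.

## 1. INTRODUCTION

Malyutov [13] treats testing the $k$ highest degrees of a polynomial regression on a cube as a game. The experimenter chooses a design, and the opponent chooses the tested coefficients, normalized in the Euclidean norm. For $k\le2$, Theorem 4.1 of [13] and its proof give a saddle pair: the product Chebyshev design and the one-factor alternative $T_d(x_1)$. We ask how far this extends to larger $k$ and to $\ell_r$-norms. For large $d$, the alternative $T_d(x_1)$ stays least favourable for all $k$, and for all $r$ for which a bound independent of the dimension is possible. The saddle pair does not survive in general.

For the Euclidean norm, the problem was solved by Pukelsheim and Studden [16] for one factor, and by Galil and Kiefer [11] and Dette and Grigoriev [10] for the full quadratic model. The underlying inequality for $k=1$ goes back to Visser [18].

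The smallest possible exponent, $2d/(d+1)$, is that of Bohnenblust and Hille [4]. For real polynomials on the cube, the best constants grow at exponential rate $2$ in the homogeneous case [6] and $1+\sqrt2$ in general [9, Proposition 1.2]. The upper bounds pass through the complex polydisc. With the recent polynomial estimate of the complex constants [14], they give $d^{O(1)}(1+\sqrt2)^d$. Exact constants for large degrees were found in some restricted or weighted complex problems [15, 19]. We determine the real constant of [9] exactly for large $d$. It has order $d^{-1/4}(1+\sqrt2)^d$, which is smaller than the maximum of $T_d$ on the unit disc.

Section 2 states the results. Section 3 constructs one-dimensional designs, which Section 4 applies on the cube. Section 5 contains the counterexamples. We do not compute the threshold for $d$, and small degrees remain open.

## 2. DISCRIMINATION BETWEEN THE MODELS OF DEGREES $d$ AND $d-k$

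Let $X=[-1,1]^n$, let $\eta(x)=\sum_{|\nu|\le d}\theta_\nu x^\nu$ have real coefficients, and put $\|\eta\|=\max_X|\eta|$. For $1\le k\le d+1$, let $\theta_{(1)}=(\theta_\nu:|\nu|>d-k)$. A design $\varepsilon$ is a probability measure on $X$. With unit error variance, the non-centrality parameter for the hypothesis $\theta_{(1)}=0$ is
$$\Delta(\varepsilon,\theta_{(1)})=\min_{\deg Q\le d-k}\int(\eta-Q)^2d\varepsilon ,$$
where $Q=0$ if $k=d+1$. Write $|\cdot|_r$ for the $\ell_r$-norm. The maximin and minimax values of the game are
$$V^-=\max_\varepsilon\min_{|\theta_{(1)}|_r=1}\Delta\ \le\ V^+=\min_{|\theta_{(1)}|_r=1}\max_\varepsilon\Delta .$$
Thus $V^-$ is guaranteed by a fixed design, and $V^+$ by a design adapted to the alternative, as in [1]. By the minimax theorem,
$$\max_\varepsilon\Delta(\varepsilon,\theta_{(1)})=\min_{\deg Q\le d-k}\|\eta-Q\|^2.\tag{1}$$

Let $\tau_{a,b}$ be the absolute value of the coefficient of $x^b$ in $T_a$. Put
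$$C_r=\big|(\tau_{d,j})_{j>d-k}\big|_r,\qquad p_s=\frac{2s}{s+1},\qquad p=p_d .$$

**Theorem 2.1.** *There is an absolute constant $d_0$ such that, for $d\ge d_0$, all $n$ and $k$, and $p\le r\le\infty$,*
$$|\theta_{(1)}|_r\le C_r\|\eta\|.\tag{2}$$
*Equality holds only for multiples of $T_d(x_i)$, $1\le i\le n$. Consequently, $V^+=C_r^{-2}$.*

For $k=1$ or $2$ we get $V^+=2^{2-2d}$, the value in [13]. For $k=d+1$, the best constant in the real Bohnenblust–Hille inequality of degree $d\ge d_0$ is
$$\Big(\sum_j\tau_{d,j}^{\,p}\Big)^{1/p}\sim2^{-5/8}(\pi d)^{-1/4}(1+\sqrt2)^d,$$
where the asymptotics follows from Stirling's formula.

**Theorem 2.2.** *Let $d\ge2$.*

(1) *If $1\le r<p$, then $V^+\to0$ as $n\to\infty$.*

(2) *If $1\le r<2$, then $V^-\to0$ as $n\to\infty$.*

(3) *If $r=2$, $k\ge3$, $n\ge2$ and $d\ge4$ is even, then $V^-<C_2^{-2}$.*

So (2) cannot be proved, as in [13], by integrating $\eta^2$ against one design. We shall add to $\eta^2$ a gradient term. It keeps the integrand below $\|\eta\|^2$ and leaves a reserve on every interaction.

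## 3. ONE-DIMENSIONAL REGRESSION

### 3.1. Chebyshev coefficients

Put $x=\sin\varphi$. For integer $a$, let $S_a=\cos a\varphi$ if $a$ is even and $S_a=\sin a\varphi$ if $a$ is odd. For $a\ge0$ we have $S_a=\pm T_a(x)$, and its coefficient of $x^b$ is $(-1)^{\lfloor b/2\rfloor}\tau_{a,b}$.

Let $T_a^+(x)=\sum_b\tau_{a,b}x^b$. We use the standard identities
$$T_a^+\Big(\frac{w-w^{-1}}2\Big)=\frac{w^a+(-w)^{-a}}2,\qquad 2T_a^+T_b^+=T_{a+b}^++(-1)^bT_{a-b}^+\quad(a\ge b),\tag{3}$$
$$\sum_a\tau_{a,b}z^a=\frac12\Big(\frac{2z}{1-u}\Big)^b\,\frac{1+u}{1-u},\qquad u=z^2,\quad b\ge1.\tag{4}$$
Write $\ll$ for coefficientwise inequality. By (3), $2xT_a^+\ll T_{a+1}^+$ and $T_{a-1}^+\ll T_{a+1}^+$ for $a\ge1$.

Until Theorem 4.1 is proved, fix $j\equiv d\pmod2$ with $0.7d\le j\le d$, where $d$ is large, and put
$$\tau=\tau_{d,j},\qquad q=\max\Big\{\frac{d-j}{d+j},\frac1d\Big\}\le\frac3{17}.$$
The letter $K$ denotes absolute constants. The symbol $o(1)$ refers to $d\to\infty$ and is uniform in everything except the indices $s,l,L$ when these are said to be fixed.

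Let $a=d-2l\ge j$, $l\ge0$, and set $\tau_{b,j}=0$ for $b<j$. The formula
$$\frac{\tau_{a-2,j}}{\tau_{a,j}}=\frac{(a-2)(a-j)}{a(a+j-2)}\le\frac{a-j}{a+j}$$
gives
$$\tau_{a-2m,j}\le q^m\tau_{a,j},\qquad\text{and for fixed }l,\quad\sum_{m\ge0}\Big|\frac{\tau_{a-2m,j}}{\tau_{a,j}}-q^m\Big|=o(1).\tag{5}$$

### 3.2. A family of designs

Put
$$t_0=\frac{2\sqrt q}{1+q},\quad A=(1-q)(1-q^2),\quad\omega=(1-q^2)(1-t^2),\quad\psi_t(\zeta)=1-(1+q)t\zeta+q\zeta^2 .$$
Then $t_0^2\le0.51$. For $|t|\le t_0$, the zeros of $\psi_t$ have modulus $q^{-1/2}$. Hence the Bernstein–Szegő weight (see [17])
$$dm_t=\frac{\omega}{|\psi_t(e^{2i\varphi})|^2}\,\frac{d\varphi}{2\pi},\qquad0\le\varphi<2\pi,$$
has density between two positive absolute constants. Define polynomials in $x$ and $t$ by
$$\Phi_0=1,\qquad\Phi_1=(1-q^2)S_1,\qquad\Phi_a=S_a-(1+q)tS_{a-2}+qS_{a-4}\quad(a\ge2).$$

**Lemma 3.1.**

(1) *$m_t$ is a probability measure. The moment $M_l(t)=\int\cos2l\varphi\,dm_t$ is a polynomial of degree at most $l$, and $M_l(1)=1$.*

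(2) *The $\Phi_a$ are orthogonal on $m_t$, and $\int\Phi_a^2dm_t=\omega/(2\gamma_a)$ for $a\ge1$. Here $\gamma_1=(1+t)/(1-q^2)$, $\gamma_2=1/(1+q)$, and $\gamma_a=1$ for $a\ge3$.*

**Proof.** Let $F_a=e^{ia\varphi}\psi_t(e^{-2i\varphi})$. Since $1/\psi_t$ is analytic in the closed unit disc, $\int F_ae^{-ib\varphi}dm_t$ equals $0$ for $b<a$ and $\omega$ for $b=a$. Thus, with $M_{-l}=M_l$, the expression $M_l-(1+q)tM_{l-1}+qM_{l-2}$ equals $0$ for $l\ge1$ and $\omega$ for $l=0$. The equations with $l=0,1,2$ give $M_0=1$ and $M_1=t$. Induction proves (1).

For $a\ge3$, $F_a$ is orthogonal to $\overline{F_a}$ and to all trigonometric polynomials of degree less than $a$. So its real and imaginary parts, one of which is $\Phi_a$, are orthogonal to these polynomials and have squared norm $\omega/2$. For $\Phi_1$ and $\Phi_2=(1+q)(S_2-t)$, use $M_1=t$ and $M_2=(1+q)t^2-q$. ∎

Thus the moments of $m_t$, continued to $t=1$, become those of the central point $x=0$.

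### 3.3. Mixing and extrapolation

Let $w_T(t)=2(\pi T^2)^{-1}\sqrt{T^2-t^2}$ on $[-T,T]$. Its orthonormal polynomials are the Chebyshev polynomials of the second kind $U_l(t/T)$. Put
$$d\Lambda=\frac{(1-q)^2w_{t_0}(t)}{(1-t)\,\omega}\,dt,\qquad f_l(t)=q^{l/2}U_l(t/t_0).$$
We have $1/\psi_t(\zeta)=\sum f_l\zeta^l$. Hence $M_l=\omega\sum_mf_mf_{m+l}$, and in particular $\omega\sum f_l^2=1$.

**Lemma 3.2.** *For every polynomial $v$ of degree at most $l$,*
$$\int vf_l\,\omega\,d\Lambda=Aq^lv(1),\qquad\int vM_l\,d\Lambda=q^lv(1).$$
*In particular, $\Lambda$ is a probability measure and $\int\omega\,d\Lambda=A$.*

**Proof.** The polynomial $(v(t)-v(1))/(1-t)$ is orthogonal to $f_l$ with the weight $w_{t_0}$. Also $1/(1-t)=(1+q)\sum_mf_m(t)$. This gives the first identity. Applying it to $vf_m$, with $l+m$ in place of $l$, we get
$$\int vM_l\,d\Lambda=Aq^lv(1)\sum_mq^mf_m(1)=\frac{Aq^lv(1)}{\psi_1(q)}=q^lv(1).\qquad∎$$

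In Section 4, each additional factor in an interaction will contribute the multiplier
$$\Gamma(t)=\frac{(1-q)^2\big((1+q)^2+t_+\big)}{2(1-t^2)},\qquad t_+=\max(t,0).$$

**Lemma 3.3.** *Let $s\ge1$. Let $v_l$, $0\le l\le L$, be polynomials with values in a normed space, such that $\deg v_l\le l$ and*
$$|v_l(t)|\le Aq^l\Big(\frac{2s}{s+1}\,\frac{\Gamma^{s-1}}\omega\Big)^{1/2}y_l(t),\qquad|t|\le t_0 .$$
*Put $z_l=(\int y_l^2d\Lambda)^{1/2}$.*

(1) *If $s=1$, then $\sum|v_l(1)|\le\sqrt A\,z_0+\sqrt{1-A}\,\big(\sum_{l\ge1}z_l^2\big)^{1/2}$.*

(2) *If $s\ge2$, then $\big(\sum|v_l(1)|\big)^2\le0.998\sum z_l^2$.*

(3) *Every vector polynomial $v$ of degree at most $l$ satisfies $q^l|v(1)|\le2\cdot0.99^l\max_{|t|\le t_0/2}|v(t)|$.*

**Proof.** By Lemma 3.2,
$$|v_l(1)|\le\int\Big(\frac{2s}{s+1}\Gamma^{s-1}\omega f_l^2\Big)^{1/2}y_l\,d\Lambda .$$
Apply the Cauchy inequality, using $f_0=1$, $\int\omega\,d\Lambda=A$ and $\omega\sum f_l^2=1$. This gives (1). It also gives (2) with the constant
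$$\kappa_s=\frac{2s}{s+1}\int\Gamma^{s-1}d\Lambda$$
in place of $0.998$.

For any $0<T\le t_0$ we also have
$$v_l(1)=\int v_l(t)\sum_{m\le l}U_m(1/T)U_m(t/T)\,w_T\,dt,$$
whence
$$|v_l(1)|^2\le\sum_{m\le l}U_m(1/T)^2\int|v_l|^2w_T\,dt.\tag{6}$$
Taking $T=t_0/2$ proves (3), since $0<U_m(1/T)\le(2/T)^m$ and $2q/T=2\sqrt q\,(1+q)<0.99$.

Now take $T=0.7t_0$. Use (6), the Cauchy inequality in $l$, and the identity
$$\sum_mu^mU_m(x)^2=\frac{1+u}{(1-u)\big((1+u)^2-4ux^2\big)}$$
with $u=q^2$, $x=1/T$. We obtain (2) with the constant
$$\kappa_s'=\frac{2s}{s+1}\cdot\frac{1+q^2}{(1+q^2)^2-q(1+q)^2/0.49}\cdot\max_{|t|\le T}\,(1-t)\,\Gamma^{s-1}\frac{w_T}{w_{t_0}} .$$
Appendix A2 shows that $\kappa_2$, $\kappa_3$ and all $\kappa_s'$ with $s\ge4$ are less than $0.998$. ∎

## 4. MULTIDIMENSIONAL ALGEBRAIC REGRESSION ON A CUBE

For a polynomial $P$, let $P_j$ be the vector of its coefficients of total degree $j$. Let $s(\nu)$ be the number of non-zero entries of $\nu$. If $\deg P\le d$, let $\alpha_i$ be the coefficient of $S_d(x_i)$ in the expansion of $P$ in products of the $S_a$. Thus the coefficient of $x_i^d$ is $\pm2^{d-1}\alpha_i$.

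**Theorem 4.1.** *There are absolute constants $c_0\in(0,1)$ and $d_1$ with the following property. Let $d\ge d_1$, $\deg P\le d$, $\|P\|\le1$, $P(-x)=(-1)^dP(x)$, and put $\delta=1-\max|\alpha_i|$. Then, for $j\equiv d\pmod 2$ and $0.7d\le j\le d$,*
$$|P_j|_p\le(1-c_0\delta)\,\tau_{d,j}.$$

In this range, V. A. Markov's classical bound for one coefficient of a univariate polynomial thus holds for the $\ell_p$-norm of a whole homogeneous part.

We may assume that $\alpha_1=1-\delta$. Write
$$P=\alpha_1S_d(x_1)+\sum_{a=0}^{d-1}S_a(x_1)G_a(x_2,\dots,x_n),\qquad\deg G_a\le d-a .$$
Put $x_i=\sin\varphi_i$ and $\partial_i=\partial/\partial\varphi_i$.

**Lemma 4.1.**

(1) $\sum|\alpha_i|\le1$, *and hence* $\sum_{i\ge2}\alpha_i^2\le\delta/2$.

(2) $|G_a|\le2\delta$ *and* $\sum G_a^2\le4\delta$ *on the cube.*

(3) $P^2+d^{-2}\sum(\partial_iP)^2\le1$.

**Proof.** (1) Average $P(\cos u_1,\dots,\cos u_n)$ over shifts of each $u_i$ by multiples of $2\pi/d$. The result is a constant plus $\sum\pm\alpha_i\cos du_i$, and is bounded by one. So $\sum|\alpha_i|\le1$, and $|\alpha_i|\le1/2$ for $i\ge2$.

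(2) Integrate in $x_1$ against the Chebyshev design $\zeta_d$ of [13], which has weight $1/d$ at the interior points $\cos(m\pi/d)$ and $1/(2d)$ at $\pm1$. On it, $S_0,\dots,S_d$ are orthogonal with squared norms at least $1/2$, and $S_d^2=1$. The function $1-PS_d$ is non-negative with mean $\delta$. Therefore
$$\frac{|G_a|}2\le\Big|\int(1-PS_d)S_dS_a\,d\zeta_d\Big|\le\delta .$$
Parseval's identity gives $\sum G_a^2\le2(1-\alpha_1^2)\le4\delta$.

(3) A real trigonometric polynomial $g$ of degree at most $d$ with $|g|\le1$ satisfies the Bernstein–Szegő inequality $g^2+d^{-2}g'^2\le1$ (see [5]). Apply it to $P$ along the line $\varphi+u\chi$, and average over $\chi\in\{\pm1\}^n$. ∎

If $\delta=0$, then $P=S_d(x_1)$ and there is nothing to prove. Let $\delta>0$. Introduce the mixture of product designs $\xi=\int m_t^{\otimes n}d\Lambda(t)$ and the form
$$\mathcal E(F,G)=\int\Big(FG+d^{-2}\sum_i\partial_iF\,\partial_iG\Big)d\xi .$$
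The polynomial $S_d(x_1)$ has norm one in this form. Put
$$\beta=\mathcal E\big(P,S_d(x_1)\big),\qquad D=1-\beta^2,\qquad R=P-\beta S_d(x_1).$$

**Lemma 4.2.**

(1) $D\ge3\delta/4$. *The coefficient of $x_1^j$ in $P$ has absolute value $\tau(|\beta|+o(1)D)$.*

(2) $\mathcal E(R,R)\le D$, $\ \|R\|\le KdD$, *and* $\int R^2dm_t^{\otimes n}\le KD$ *for* $|t|\le t_0$.

**Proof.** The terms with odd $d-a$ contribute nothing to $\beta$, because $m_t$ has period $\pi$. For $a=d-2l$,
$$S_aS_d+d^{-2}\partial S_a\,\partial S_d=(1-l/d)\cos2l\varphi\pm(l/d)\cos2(d-l)\varphi .$$
By Lemma 3.1, the integral of $G_{d-2l}$ against the product of the $m_t$ is a polynomial in $t$ of degree at most $l\le d-l$. Its value at $t=1$ is $G_{d-2l}(0)$. Lemma 3.2 gives
$$\beta=\alpha_1+\sum_{1\le l\le d/2}G_{d-2l}(0)\big[(1-l/d)q^l\pm(l/d)q^{d-l}\big].$$
Hence $|\beta-\alpha_1|\le2\delta q/(1-q)\le\delta/2$, and $D\ge1-(1-\delta/2)^2\ge3\delta/4$.

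The coefficient of $x_1^j$ is $\pm\big(\alpha_1\tau+\sum_{l\ge1}G_{d-2l}(0)\tau_{d-2l,j}\big)$. Comparing it with $\beta$ by (5) completes item (1).

Next, $\mathcal E(R,R)=\mathcal E(P,P)-\beta^2\le D$ by Lemma 4.1(3). The other two bounds follow from Lemma 4.1(2) and the boundedness of the density of $m_t$. ∎

Expand
$$R=\sum_\mu B_\mu(t)\prod_i\Phi_{\mu_i}(x_i).\tag{7}$$
By parity, only $|\mu|=d-2l$ occur. Give $x$ weight one and $t$ weight two. Then $\Phi_a$ has weight $a$, and its coefficient of $x^a$ is a non-zero constant. So $B_\mu$ is a polynomial of degree at most $l$, and (7) holds for all real $t$.

For $|t|\le t_0$, let $c_\mu(t)$ be the coefficients of $R$ in the corresponding orthonormal basis. For $s\ge1$, let $c_{s,l}(t)$ be the vector of those with $s(\mu)=s$ and $|\mu|=d-2l$. When $s=1$, we omit the index supported on $x_1$. Put
$$y_{s,l}(t)=\Big(\frac{s+1}{sD}\Big)^{1/2}|c_{s,l}(t)|_2 .$$
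By Lemma 4.2, $y_{s,l}\le K$.

**Lemma 4.3.**

(1) *For fixed $L$, $\ \sum_{s,l\le L}\int y_{s,l}^2\,d\Lambda\le1+o(1)$.*

(2) *For all $s,l$, $\ D^{-1/p}|c_{s,l}|_p\le Ke^{o(1)s}$.*

(3) *For fixed $s$, $\ D^{-1/p}|c_{s,l}|_p\le\big(s/(s+1)\big)^{1/2}y_{s,l}+o(1)$.*

**Proof.** For $a\ge3$, the difference $\partial F_a-iaF_a$ contains only the frequencies $a-2$ and $a-4$, with bounded coefficients. So differentiation on the span of the $\Phi_a$ in $L_2(m_t)$ is a sum of two operators. The first sends the normalized $\Phi_a$, $a\ge3$, to mutually orthogonal functions of norm $a$, and vanishes for $a\le2$. The second has norm at most $K$ and vanishes on constants.

Apply the second operator to $R$ in each variable separately. The squared norms of the results add up to at most $K\sum s(\mu)c_\mu^2\le KdD$. Therefore
$$\int\Big(R^2+d^{-2}\sum_i(\partial_iR)^2\Big)dm_t^{\otimes n}\ge\sum_\mu\Big(1+d^{-2}\sum_{i:\,\mu_i\ge3}\mu_i^2\Big)c_\mu^2-Kd^{-1/2}D .$$
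For $s,l\le L$, the weight of $c_\mu^2$ is at least $1+1/s-o(1)$. Integrating in $t$ proves (1).

The normalized $\Phi_a$ are bounded by $K$. So Lemma A1.1 of Appendix A1 gives
$$|c_{s,l}|_{p_s}\le e^{o(1)d}\|R\|\le e^{o(1)d}D^{1/p_s}.$$
We interpolate between $\ell_2$ and $\ell_{p_s}$, a device used in [12, 7] for complex polynomials with few variables in each monomial; see also [8]. Since $1/p=(1-s/d)/2+(s/d)/p_s$, Hölder's inequality gives
$$D^{-1/p}|c_{s,l}|_p\le e^{o(1)s}\big(D^{-1/2}|c_{s,l}|_2\big)^{1-s/d}.$$
The expression in parentheses is bounded, and (2), (3) follow. ∎

We return to monomials by putting $t=1$ in (7). Then the coefficient of $x^b$ in $\Phi_a$ is $(-1)^{\lfloor b/2\rfloor}\sigma_{a,b}$, where $\Phi_a^+=\sum_b\sigma_{a,b}x^b$ is given by
$$\Phi_1^+=(1-q^2)x,\qquad\Phi_2^+=2(1+q)x^2,\qquad\Phi_a^+=2x\,(T_{a-1}^+-qT_{a-3}^+)\quad(a\ge3).$$
These polynomials have non-negative coefficients and no constant term. So $x^\nu$ receives contributions only from indices $\mu$ with the same support as $\nu$.

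For $|\nu|=j$, $s(\nu)=s$ and $x^\nu\ne x_1^j$, put
$$v_{s,l}(t)_\nu=\tau^{-1}\sum_{|\mu|=d-2l}B_\mu(t)\prod_i\sigma_{\mu_i,\nu_i}.$$
Here and below, $\mu$ and $\nu$ have the same support, and $i$ runs over it. The vector $v_{s,l}$ is a polynomial in $t$ of degree at most $l$. The coefficient of $x^\nu$ in $P$ is $\pm\tau\sum_lv_{s,l}(1)_\nu$. For $|t|\le t_0$, write $v_{s,l}(t)=Nc_{s,l}(t)$, where the matrix $N$ has entries
$$N_{\nu\mu}=\tau^{-1}\prod_i\sigma_{\mu_i,\nu_i}(2\gamma_{\mu_i}/\omega)^{1/2}.$$

**Lemma 4.4.** *Let $\|N\|_r$ be the operator norm in $\ell_r$.*

(1) *For fixed $s,l$ and $|t|\le t_0$, $\ \|N\|_p\le(1+o(1))\,Aq^l(2\Gamma^{s-1}/\omega)^{1/2}$.*

(2) *For all $s,l$ and $|t|\le t_0/2$, $\ \|N\|_p\le Kq^l\,0.99^{s/2}$.*

**Proof.** Put $a=d-2l$. If $a<j$, then $N=0$. Otherwise let
$$\Sigma_1=\tau_{a,j}^{-1}\max_\mu\sum_\nu\prod_i\sigma_{\mu_i,\nu_i},\qquad\Sigma_2=\tau_{a,j}^{-1}\max_\nu\sum_\mu\prod_i\gamma_{\mu_i}\sigma_{\mu_i,\nu_i}.$$
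By (5), the Cauchy inequality and the Riesz–Thorin theorem,
$$\|N\|_2^2\le q^{2l}(2/\omega)^s\Sigma_1\Sigma_2,\qquad\|N\|_1\le q^lK^s\Sigma_1,\qquad\|N\|_p\le\|N\|_2^{1-1/d}\|N\|_1^{1/d}.\tag{8}$$

The sum in $\Sigma_1$ is the coefficient of $x^j$ in $\prod\Phi_{\mu_i}^+(x)$. For $\Sigma_2$, formula (4) gives, with $u=z^2$,
$$\sum_m\gamma_m\sigma_{m,b}z^m=\frac12\Big(\frac{2z}{1-u}\Big)^bh_b(u),\tag{9}$$
where
$$h_1=1+t+(1-t-2q)u,\qquad h_b=(1+u)(1-qu)\quad(b\ge2).$$
The sum in $\Sigma_2$ is the coefficient of $z^a$ in the product of the series (9) with $b=\nu_i$.

*Item* (1). By (3), $\prod\Phi_{\mu_i}^+=\sum_m\lambda_mT_{a-2m}^+$ with $\sum|\lambda_m|\le K^s$. By (5), its coefficient of $x^j$ is $\tau_{a,j}\big(\sum\lambda_mq^m+o(1)\big)$. At the point $x_q=(1-q)/(2\sqrt q)$, formula (3) gives
$$2q^{a/2}T_{a-2m}^+(x_q)=q^m\pm q^{a-m},\qquad q^{b/2}\Phi_b^+(x_q)=A/2\quad(b\ge1).$$
Hence $\Sigma_1=2(A/2)^s+o(1)$.

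By (4) and (9), the sum in $\Sigma_2$ equals $2^{1-s}\sum_m\lambda_m'\tau_{a-2m,j}$, where
$$\sum_m\lambda_m'u^m=\frac{1-u}{1+u}\prod_ih_{\nu_i}(u),\qquad|\lambda_m'|\le K^s .$$
Every $h_b(q)$ lies between $0$ and $H=(1-q)\big((1+q)^2+t_+\big)$. Some $\nu_i$ is at least two, and for it $h_{\nu_i}(q)(1-q)/(1+q)=A$. So (5) gives $\Sigma_2\le A(H/2)^{s-1}+o(1)$. Since $AH/(2\omega)=\Gamma$, item (1) follows from (8).

*Item* (2). We have $\Phi_b^+\ll(1+q)T_b^+$. For $m\ge1$, formula (3) gives
$$T_m^+\Phi_b^+\ll\tfrac{1+q}2\,T_{m+b}^+\quad(b=1,2),\qquad T_m^+\Phi_b^+\ll\tfrac12\big(T_{m+b}^++T_{m+b-2}^+\big)\quad(b\ge3).$$
Multiplying the factors one at a time and using (5), we get $\Sigma_1\le2\big((1+q)/2\big)^s$.

For $|t|\le t_0/2$, the coefficients of $h_1$ are positive. For $b\ge2$, replacing $h_b$ by $1+u$ can only increase the coefficients of (9). So (4) and (5) give $\Sigma_2\le2(H_*/2)^s$, where $H_*=\max\{1+q,\,h_1(q)\}$. Finally,
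$$\frac{(1+q)H_*}{2\omega}=\frac{\max\{(1+q)/(1-q),\ 1+t+2q\}}{2(1-t^2)}\le\frac{1.711}{1.745}<0.99 .$$
Item (2) follows from (8), because $s\le d$. ∎

**Proof of Theorem 4.1.** Suppose it is false. Then there is a sequence of examples with $d\to\infty$, $\delta>0$ and $|P_j|_p^p\ge\tau^p(1-o(1)\delta)$.

By Lemma 4.2 and the concavity of $u^{p/2}$, the monomial $x_1^j$ contributes at most $\tau^p\big(1-(1-o(1))D\big)$ to $|P_j|_p^p$. Therefore
$$\sum_{s\ge1}X_s^p\ge1-o(1),\qquad\text{where } X_s=D^{-1/p}\Big|\sum_lv_{s,l}(1)\Big|_p .$$
Lemmas 3.3(3), 4.3(2) and 4.4(2) give, for large $d$ and all $s,l$,
$$D^{-1/p}|v_{s,l}(1)|_p\le K\cdot0.996^{s+l}.\tag{10}$$

Pass to a subsequence along which $A$, all $X_s$ and all $z_{s,l}=(\int y_{s,l}^2d\Lambda)^{1/2}$ converge. Keep the same letters for the limits. By (10) and Lemma 4.3(1),
$$\sum_sX_s^2\ge1\ge\sum_{s,l}z_{s,l}^2 .$$
For fixed $s$ and $L$, Lemmas 4.3(3) and 4.4(1) show that Lemma 3.3 applies to $D^{-1/p}v_{s,l}$ with $y_l=y_{s,l}+o(1)$. Let $d\to\infty$ and then $L\to\infty$, using (10). We obtain
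$$X_1\le\sqrt A\,z_{1,0}+\sqrt{1-A}\,\Big(\sum_{l\ge1}z_{1,l}^2\Big)^{1/2},\qquad X_s^2\le0.998\sum_lz_{s,l}^2\quad(s\ge2).$$

These inequalities force $z_{s,l}=0$ for $s\ge2$ and $X_1^2=\sum_lz_{1,l}^2=1$. Equality in the Cauchy inequality then gives $z_{1,0}^2=A>0$.

On the other hand, $c_{1,0}=\sqrt{\omega/2}\,(\alpha_i)_{i\ge2}$. So along the sequence
$$z_{1,0}^2=\frac AD\sum_{i\ge2}\alpha_i^2\le\frac23A$$
by Lemmas 4.1(1) and 4.2(1). This is a contradiction. ∎

**Proof of Theorem 2.1.** Let $\|\eta\|=1$. Write $\eta=\eta'+\eta''$, where $\eta'$ has the parity of $d$ and $\eta''$ the opposite parity. With a new variable $x_0$, put $P=\eta'+x_0\eta''$. It has the parity of $d$, degree at most $d$, and norm one. The coefficients $\theta_{(1)}$ occur among its coefficients of degrees greater than $d-k$.

If $\delta=0$ for $P$, then $\eta=\pm T_d(x_i)$. So it suffices to prove the strict inequality in (2) for $P$ when $\delta>0$. If all tested degrees are at least $0.7d$, this follows from Theorem 4.1, since $|\cdot|_r\le|\cdot|_p$.

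To treat the lower degrees, let $\deg Q\le d$ and $|z_i|\le\varrho=\sinh v$. The ellipse
$$x(u)=\frac{\operatorname{Re}z}{\cosh v}\cos u+\frac{\operatorname{Im}z}{\sinh v}\sin u$$
lies in the cube for real $u$, and $x(iv)=z$. Since $Q(x(u))$ is a trigonometric polynomial of degree at most $d$,
$$|Q(z)|\le e^{dv}\|Q\|=\big(\varrho+\sqrt{1+\varrho^2}\big)^d\|Q\|.$$
Because $0.7<1/\sqrt2$, we can fix $\varrho<1$ with $\varrho^{-0.7}\big(\varrho+\sqrt{1+\varrho^2}\big)<1+\sqrt2$.

By [2], the $\ell_{p_j}$-norm of the coefficients of a complex homogeneous polynomial of degree $j$ is at most $e^{o(j)}$ times its maximum on the unit polydisc, in every dimension. Also,
$$\tau_*=\max_j\tau_{d,j}\ge\frac{T_d^+(1)}{d+1}\ge\frac{(1+\sqrt2)^d}{3(d+1)}.$$
Cauchy's estimate for homogeneous parts now gives an absolute $c_1>0$ such that, for large $d$,
$$|Q_j|_p\le e^{-c_1d}\tau_*\|Q\|,\qquad j<0.7d.\tag{11}$$

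Taking $Q=T_d$ shows that $\tau_*$ is attained at a degree $j\ge0.7d$, which is therefore tested. Taking $Q=P-\alpha_1S_d(x_1)$, whose norm is at most $2d\delta$, gives
$$|P_j|_p\le\tau_{d,j}+2d\delta e^{-c_1d}\tau_*,\qquad j<0.7d .$$
For $r<\infty$, convexity in $\delta$ yields $|P_j|_r^r\le\tau_{d,j}^r+\delta(3de^{-c_1d}\tau_*)^r$ for these $j$. Together with Theorem 4.1,
$$\sum_{j>d-k}|P_j|_r^r\le C_r^r-\delta\tau_*^r\big(c_0-3d^2e^{-c_1d}\big)<C_r^r$$
for all $d$ beyond an absolute constant. For $r=\infty$, use Theorem 4.1 and (11) directly. The formula for $V^+$ follows from (1). ∎

## 5. LIMITS OF IMPROVEMENT

**Proof of Theorem 2.2.** Let $n\ge d$, and let $\eta$ be the sum of the $m=\binom nd$ multilinear monomials of degree $d$ with independent random signs. Then $|\theta_{(1)}|_r^2=m^{2/r}$.

For any design, the expectation of $\int\eta^2d\varepsilon$ is at most $m$. So $V^-\le m^{1-2/r}$, which proves item (2).

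By Hoeffding's inequality and a union bound over the vertices, some choice of signs has $\|\eta\|^2\le2(n+1)m$. This is the usual Kahane–Salem–Zygmund example. It gives $V^+\le2(n+1)m^{1-2/r}$, which proves item (1).

For item (3), suppose that $V^-\ge C_2^{-2}$. Take the marginal $\varepsilon$ of a maximin design on two variables $x,y$. The quadratic form
$$W(\eta)=C_2^2\int\eta^2d\varepsilon-|\theta_{(1)}|_2^2$$
is non-negative on polynomials of degree at most $d$. Since $W(S_d(x))\le0$, the polynomial $S_d(x)$ lies in its kernel, and $S_d(x)^2=1$ on the support of $\varepsilon$. The same holds for $y$.

On the support we have $S_{2a}(x)=S_d(x)S_{|d-2a|}(x)$. Let $0\le b\le a$ and $a+b\le d$. Pair $S_d(x)$ with $S_{|d-2a|}(x)S_{2b}(y)$, which has degree at most $d$. This gives
$$C_2^2\int S_{2a}(x)S_{2b}(y)\,d\varepsilon=g(a),\qquad\text{where } g(a)=\sum_{j>d-k}\tau_{d,j}\,\tau_{|d-2a|,j}=g(d-a).$$
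The same formula holds with $x$ and $y$ interchanged.

Consider
$$\eta=\sum_{i=1}^{d/2}S_{2i-1}(x)\,S_{d-2i+1}(y).$$
With $u=|i-i'|$ and $v=i+i'-1$, the product of its terms $i$ and $i'$ is
$$\tfrac14\big(S_{2u}(x)-S_{2v}(x)\big)\big(S_{2u}(y)-S_{2(d-v)}(y)\big).$$
Its integral, multiplied by $C_2^2$, equals $(g(u)-g(v))/4$. Counting the pairs gives
$$C_2^2\int\eta^2d\varepsilon=\frac14{\sum_{0\le l\le d/2}}''\,(d-4l)\,g(l),$$
where the first and last terms are halved.

Hence $W(\eta)=\sum W_j$, summed over even $j>d-k$, with $W_0=0$. For $j\ge2$, formula (4) gives
$$f=\tau_{d,j}+2\sum_{l\ge1}\tau_{d-2l,j}=\frac{\tau_{d+1,j+1}+\tau_{d-1,j+1}}2=\frac{d^2+j}{d(j+1)}\,\tau_{d,j},$$
$$h=\sum_{l\ge1}l\,\tau_{d-2l,j}=\frac{\tau_{d,j+2}}4=\frac{d^2-j^2}{4(j+1)(j+2)}\,\tau_{d,j}.$$
Again by (4), $\eta$ has $j/2$ monomials of degree $j$, each with coefficient $\pm f/2$. Therefore
$$8W_j=\tau_{d,j}(df-8h)-jf^2=-\tau_{d,j}^2\,\frac{j\,(d^2-j^2)(d^2-j-2)}{d^2(j+1)^2(j+2)}.$$
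All $W_j$ are non-positive, and $W_{d-2}<0$ occurs in the sum when $k\ge3$. So $W(\eta)<0$, a contradiction. ∎

## REFERENCES

1. Atkinson A.C. and Fedorov V.V. The design of experiments for discriminating between two rival models. *Biometrika*, **62**, 1975, 57–70.
2. Bayart F., Pellegrino D. and Seoane-Sepúlveda J.B. The Bohr radius of the $n$-dimensional polydisk is equivalent to $\sqrt{(\log n)/n}$. *Adv. Math.*, **264**, 2014, 726–746.
3. Blei R. *Analysis in Integer and Fractional Dimensions.* Cambridge University Press, 2001.
4. Bohnenblust H.F. and Hille E. On the absolute convergence of Dirichlet series. *Ann. of Math.*, **32**, 1931, 600–622.
5. Borwein P. and Erdélyi T. *Polynomials and Polynomial Inequalities.* Springer, 1995.
6. Campos J.R., Jiménez-Rodríguez P., Muñoz-Fernández G.A., Pellegrino D. and Seoane-Sepúlveda J.B. On the real polynomial Bohnenblust–Hille inequality. *Linear Algebra Appl.*, **465**, 2015, 391–400.
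7. Caro-Montoya N., Núñez-Alarcón D. and Serrano-Rodríguez D. Asymptotic contractivity of Bohnenblust–Hille constants with bounded monomial support. arXiv:2607.20847, 2026.
8. Defant A., Galicer D., Mansilla M., Mastyło M. and Muro S. Support-sensitive Bohnenblust–Hille inequalities and local invariants on Hamming schemes. arXiv:2607.05594, 2026.
9. Defant A., Mastyło M. and Pérez A. On the Fourier spectrum of functions on Boolean cubes. *Math. Ann.*, **374**, 2019, 653–680; arXiv:1706.03670.
10. Dette H. and Grigoriev Yu. E-optimal designs for second-order response surface models. *Ann. Statist.*, **42**, 2014, 1635–1656.
11. Galil Z. and Kiefer J. Comparison of design for quadratic regression on cubes. *J. Statist. Plann. Inference*, **1**, 1977, 121–132.
12. Maia M., Nogueira T. and Pellegrino D. The Bohnenblust–Hille inequality for polynomials whose monomials have a uniformly bounded number of variables. *Integral Equations Operator Theory*, **88**, 2017, 143–149.
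13. Malyutov M. On testing degree of a multivariate polynomial regression. *Information Processes*, **16**, No. 3, 2016, 247–259.
14. Pellegrino D.M. and Teixeira E.V. Polynomial growth of complex polynomial Bohnenblust–Hille constants. arXiv:2608.16584, 2026.
15. Pellegrino D.M. and Teixeira E.V. Rigidity of exact contractivity in the complex polynomial Bohnenblust–Hille inequality. arXiv:2610.36887, 2026.
16. Pukelsheim F. and Studden W.J. E-optimal designs for polynomial regression. *Ann. Statist.*, **21**, 1993, 402–415.
17. Szegő G. *Orthogonal Polynomials.* 4th edition, Amer. Math. Soc., 1975.
18. Visser C. A generalization of Tchebychef's inequality to polynomials in more than one variable. *Indag. Math.*, **8**, 1946, 310–311.
19. *Exact constants in the weighted Bohnenblust–Hille inequality.* Preprint, arXiv:2612.29793, 2026.

## A1. ORTHOGONAL EXPANSIONS OF BOUNDED POLYNOMIALS

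We follow the scheme of [2, 9] and use two published results.

- **Boolean inequality** ([3]; see [9]). For a multilinear polynomial of degree at most $h$ on $\{\pm1\}^m$, the $\ell_{p_h}$-norm of the coefficients is at most $K_h$ times the maximum modulus. The constant $K_h$ does not depend on $m$.
- **Blei's inequality** ([2, Theorem 2.1]). Let an array have $s$ indices, and let $1\le h\le s$. Choose $h$ of the indices, take the $\ell_2$-norm in the others, and then the $\ell_{p_h}$-norm in the chosen ones. The $\ell_{p_s}$-norm of the array is at most the geometric mean of these $\binom sh$ numbers.

**Lemma A1.1.** *Let $m$ be a probability measure on $[-1,1]$ whose orthonormal polynomials $e_0=1,e_1,\dots,e_d$ are bounded by $K$ on $[-1,1]$. Let $R=\sum_{|\mu|\le d}c_\mu e_\mu$, where $e_\mu=\prod e_{\mu_i}(x_i)$. For every $\vartheta>0$ and $1\le s\le d$,*
$$\big|(c_\mu)_{s(\mu)=s}\big|_{p_s}\le C(K,\vartheta)\,e^{\vartheta d}\,\|R\|.$$

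**Proof.** For $s(\lambda)=h$, let $R_\lambda=\sum c_\mu e_{\mu-\lambda}$, summed over those $\mu$ which agree with $\lambda$ on the support of $\lambda$. Fix $x\in X$, signs $\chi_{i,a}$ and $u\in[0,1]$. Integrate $R$ against the product of the probability measures
$$(1-u)\,\delta_{x_i}+u\Big(1+\frac1{Kd}\sum_{a=1}^d\chi_{i,a}e_a\Big)m,$$
where $\delta_{x_i}$ is the unit mass at $x_i$.

The result is a polynomial in $u$ of degree at most $d$, bounded by $\|R\|$ on $[0,1]$. By Markov's inequality for derivatives, its coefficient of $u^h$ is at most $(2d^2)^h\|R\|$ in absolute value. This coefficient is multilinear of degree at most $h$ in the signs. Its coefficients of degree $h$ are $(Kd)^{-h}R_\lambda(x)$. The Boolean inequality gives
$$\big|(R_\lambda(x))_\lambda\big|_{p_h}\le K_h(2Kd^3)^h\|R\|.\tag{12}$$
Since $c_\lambda=\int R_\lambda\,dm^{\otimes n}$, taking $h=s$ proves the lemma for any bounded range of $s$.

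Next, the map $e_a\mapsto(3K)^{-a}e_a$ is a contraction from $L_2(m)$ to $L_4(m)$ on the span of the $e_a$. Indeed, it sends $\sum b_ae_a$ to $b_0+g$, where $g$ has mean zero and $|g|\le b/2$ with $b^2=\sum_{a\ge1}b_a^2$. Hence
$$\int(b_0+g)^4dm\le b_0^4+8b_0^2\int g^2dm+3\int g^4dm\le(b_0^2+b^2)^2.$$
By Minkowski's inequality, this property passes to tensor powers. So $\|G\|_{L_4}\le(3K)^d\|G\|_{L_2}$ on $m^{\otimes n}$ whenever $\deg G\le d$. Hölder's inequality then gives
$$\|G\|_{L_2}\le(3K)^{2d/h}\|G\|_{L_{p_h}}.\tag{13}$$

Choose $h$ with $(3K)^{2/h}\le e^{\vartheta/2}$, and let $s\ge h$. Encode $\mu$ as the list of its $s$ pairs $(i,\mu_i)$ with $\mu_i>0$, in increasing order of $i$. The $c_\mu$, completed by zeros, form an array with $s$ indices. Each mixed norm in Blei's inequality is at most
$$\Big(\sum_\lambda\|R_\lambda\|_{L_2}^{p_h}\Big)^{1/p_h}\le e^{\vartheta d/2}K_h(2Kd^3)^h\|R\|$$
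by (12) and (13). The lemma follows. ∎

## A2. THE CONSTANTS IN LEMMA 3.3

**The cases $s=2,3$.** The density of $\Lambda$ is $1+t$ times an even probability density proportional to $\sqrt{t_0^2-t^2}\,(1-t^2)^{-2}$. The substitution $v=t/\sqrt{1-t^2}$ turns the even density into the semicircle law with variance $\rho=q/(1-q)^2$.

Write $E$ for integration against $\Lambda$, and put $Y=1/(1-t^2)=1+v^2$. Then
$$EY=1+\rho,\qquad EY^2=1+2\rho+2\rho^2,\qquad E\,tY^m=E\,t^2Y^m=EY^m-EY^{m-1}.$$
Using $t_+\le1/8+(t+t^2)/2$, we get
$$2E\Gamma\le(1+q)(1+q^3)+\tfrac18+q<1.49 .$$
Using also $2\Gamma\le\big(1+(1-q)^2t_+\big)Y$ and $t_+^2\le t^2$, we get
$$4E\Gamma^2\le1+2\rho+2\rho^2+\frac{1+q^2+2q\rho}4+2q(1+2\rho)+q(1+q^2)<2.66 .$$
Both middle expressions increase with $q$, so it suffices to evaluate them at $q=3/17$, $\rho=51/196$. Thus $\kappa_2<0.994$ and $\kappa_3<0.998$.

**The case $s\ge4$.** Here $|t|\le T=0.7t_0<1/2$, and
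$$\Big(0.7\,\frac{w_T}{w_{t_0}}\Big)^2=\frac{1-t^2/T^2}{1-0.49\,t^2/T^2}\le\frac{1-4t^2}{1-2t^2}\le1.7\,(1-t^2)^6 .$$
For the last inequality, note that $1.7(1-2u)(1-u)^6$ is convex on $[0,1/4]$. Its tangent at $u=1/6$ exceeds $1-4u$ at both ends of this interval. Further,
$$\Gamma\le\frac{(1-q^2)^2(1+t_+)}{2(1-t^2)},\qquad(1-t)(1+t_+)^3\le\frac{27}{16}.$$
Therefore
$$\kappa_4'\le\frac85\cdot\frac{(1+q^2)(1-q^2)^6}{(1+q^2)^2-q(1+q)^2/0.49}\cdot\frac{\sqrt{1.7}}{0.7}\cdot\frac{27}{128}.$$
The fraction depending on $q$ has logarithmic derivative at least $2-9q>0$, and it is less than $1.52$ at $q=3/17$. Hence $\kappa_4'<0.96$.

Finally, $\Gamma\le(1-q^2)^2/\big(2(1-T)\big)\le24/25$ on $[-T,T]$. This follows from $(1-q^2)^2<0.96$ if $q\ge0.15$, and from $T<0.472$ if $q\le0.15$. For $s\ge4$, passing from $s$ to $s+1$ multiplies $2s/(s+1)$ by at most $25/24$. So $\kappa_s'\le\kappa_4'<0.96$ for all $s\ge4$.
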